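# A Cross-Section Perspective on Frames and Canonicalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can be made invariant by averaging over a set of group elements, called a frame, or over a set of inputs, called a canonical form. Ma, Wang, Lim, Jegelka and Wang proved that the two methods are equivalent and that their sizes differ by the order of a stabilizer. We give a simpler proof: every frame and every orbit canonicalization is described by one fixed subset of the input space, so a single count gives both directions. We also simplify the proof of their main application, the classification of sign-invariant, permutation-equivariant functions. Choosing a sign separately for each output row replaces four lemmas by one paragraph. The non-universality of SignNet and BasisNet then follows from two eigenvectors on six nodes.

## 1 Introduction

Averaging is a general way to give a network the symmetry of its data. Since the whole group is often too large, frame averaging [2] uses only a subset of it, chosen according to the input. Canonicalization instead chooses representatives of the input's orbit. The central theorem of Ma et al. [1, Theorem 3.1] says that these methods produce exactly the same models.

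Their proof treats both objects as set-valued functions. It transports a frame to the input space and a canonicalization to the group, checks each construction by a change of variables, and relates the two. Its count also relies on a frame being a union of whole stabilizer cosets [2, Theorem 3].

In this paper, we work with the set of inputs that are *already in canonical position*. A frame lists the group elements that move an input into this set, and a canonical form lists the points where it lands. The theorem follows directly from this description (Section 3).

We then turn to eigenvectors, where the saving is larger (Section 4). Ma et al. classified the sign-invariant, permutation-equivariant functions of a vector and deduced that SignNet and BasisNet [3] are not universal [1, Theorem 3.4 and Corollary 3.5]. We prove the classification one row at a time, and we replace their ten-node counterexample by a six-node one that needs no matrix computation.

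All three results are due to [1]. We prove them at full strength from the definitions in Appendix C, and compare the proofs with earlier ones in Appendix A.

## 2 Preliminaries

Let a group $G$ with identity $e$ act on a set $V$. This includes the linear actions of [1], where our $gX$ is written $\rho_1(g)X$. The orbit of $X$ is $GX$, and its stabilizer is $G_X=\{g\in G\mid gX=X\}$. A *backbone* is any function $\phi$ from $V$ to a real vector space.

### 2.1 Frames and Canonicalizations

A *frame* assigns to each $X$ a nonempty set $\mathcal F(X)\subseteq G$, with $\mathcal F(gX)=g\mathcal F(X)$. An *orbit canonicalization* assigns to each $X$ a nonempty set $\mathcal C(X)\subseteq GX$, with $\mathcal C(gX)=\mathcal C(X)$. When these sets are finite, they define the averages

$$
\Phi_{\rm FA}(X;\mathcal F,\phi)=\frac1{|\mathcal F(X)|}\sum_{g\in\mathcal F(X)}\phi(g^{-1}X),
\qquad
\Phi_{\rm CA}(X;\mathcal C,\phi)=\frac1{|\mathcal C(X)|}\sum_{Y\in\mathcal C(X)}\phi(Y).
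$$

### 2.2 Signs of Eigenvectors

Throughout, $P$ denotes a permutation matrix and $|u|$ the entrywise absolute value of $u\in\mathbb R^n$. A function $h\colon\mathbb R^n\to\mathbb R^{n\times d}$ is *sign invariant* if $h(-u)=h(u)$, and *permutation equivariant* if $h(Pu)=Ph(u)$.

Call $u$ *balanced* if $-u$ is a rearrangement of $u$. Equivalently, exactly half of its entries of each nonzero magnitude are positive. These are the *uncanonicalizable* vectors of [1, 4]. On all other vectors, the MAP algorithm [4] selects a sign, with

$$
\operatorname{MAP}(u)\in\{u,-u\},\qquad
\operatorname{MAP}(-u)=\operatorname{MAP}(u),\qquad
\operatorname{MAP}(Pu)=P\operatorname{MAP}(u).\tag{1}
$$

We use nothing else about MAP, and Appendix B verifies (1) for completeness. Following [1], set

$$
\bigl(\operatorname{MAP}_{++}(u),\,\mathbb 1_u\bigr)=
\begin{cases}
(|u|,\,0),&\text{if $u$ is balanced},\\
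(\operatorname{MAP}(u),\,1),&\text{otherwise}.
\end{cases}
$$

## 3 Cross-Sections: A Common Description of Frames and Canonicalizations

In this section, we state the main theorem and describe the construction behind its proof.

**Theorem 3.1** ([1, Theorem 3.1]). *For every frame $\mathcal F$ there is an orbit canonicalization $\mathcal C$, and for every orbit canonicalization $\mathcal C$ there is a frame $\mathcal F$, such that for all $X\in V$,*

$$
|\mathcal F(X)|=|G_X|\cdot|\mathcal C(X)|\ \ge\ |\mathcal C(X)|.
$$

*Moreover, $\Phi_{\rm FA}(X;\mathcal F,\phi)=\Phi_{\rm CA}(X;\mathcal C,\phi)$ for every backbone $\phi$ whenever $\mathcal F(X)$ is finite.*

Finiteness, which is implicit in [1], is needed only for the frame average to be defined. The size formula holds for arbitrary cardinalities.

By a *cross-section* we mean a set $S\subseteq V$ that meets every orbit, possibly more than once. The pairs in Theorem 3.1 are

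$$
\mathcal F_S(X)=\{g\in G\mid g^{-1}X\in S\},
\qquad
\mathcal C_S(X)=S\cap GX.\tag{2}
$$

For instance, let $G$ permute the coordinates of $\mathbb R^n$, and let $S$ be the set of sorted vectors. Then $\mathcal F_S(X)$ records the ways to sort $X$, while $\mathcal C_S(X)$ contains only the sorted vector. The proof in Appendix C.1 shows that *every* frame and *every* orbit canonicalization has the form (2).

## 4 Sign Invariance of Eigenvectors, One Row at a Time

In this section, we consider sign invariance together with permutation equivariance, first for one eigenvector and then for several.

### 4.1 Reducing Sign-Invariant Functions to MAP++

**Theorem 4.1** ([1, Theorem 3.4]). *For $h\colon\mathbb R^n\to\mathbb R^{n\times d}$, the following are equivalent.*

1. *The function $h$ is sign invariant and permutation equivariant.*
2. *There is a function $\phi\colon\mathbb R^n\times\{0,1\}\to\mathbb R^{n\times d}$, permutation equivariant in its first argument, with $h(u)=\phi(\operatorname{MAP}_{++}(u),\mathbb 1_u)$ for all $u$.*

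The point is that $h$ cannot separate balanced vectors $u,v$ with $|u|=|v|$. There may be no sign that makes $u$ and $\pm v$ agree everywhere. To compare the $i$-th rows of the outputs, however, it is enough to make them agree at $i$ (Appendix C.2).

### 4.2 Non-Universality on Six Nodes

SignNet encodes each eigenvector as $\psi(u)+\psi(-u)$, where a first-order encoder $\psi\colon\mathbb R^n\to\mathbb R^{n\times d}$ is permutation equivariant. BasisNet encodes a one-dimensional eigenspace as $\psi(uu^\top)$, where a first-order encoder satisfies $\psi(PMP^\top)=P\psi(M)$. On eigenvectors of simple eigenvalues, both models therefore have the form

$$
f(u_1,\dots,u_k)=\rho\bigl(h_1(u_1),\dots,h_k(u_k)\bigr),\tag{3}
$$

with each $h_j$ sign invariant and permutation equivariant. We allow $\rho$ to be arbitrary.

The function

$$
q(u,v)=\Bigl|\sum\nolimits_i u_iv_i^2\Bigr|
$$

is continuous. It is invariant under either sign change and under simultaneous permutations. Copying its value to every node gives a permutation-equivariant function.

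**Corollary 4.2** (cf. [1, Corollary 3.5]). *Let $n\ge6$ and $k=2$. Every model of the form (3) differs from $q$ by at least $1/8$ on some orthonormal pair in $\mathbb R^n$. The same bound holds entrywise for the node-level version of $q$. Hence SignNet and BasisNet with first-order encoders are not universal for permutation-equivariant, sign/basis-invariant functions.*

## 5 Conclusion and Discussion

Frames and orbit canonicalizations are two descriptions of a cross-section, and their equivalence follows from one count. The classification of sign-invariant functions follows from comparing one row at a time.

The original proof of Theorem 3.1 was already elementary, so the gain there is modest. We keep its coset count and remove most of the surrounding argument. Some such count must remain, since the case $\mathcal F\equiv G$ is the orbit–stabilizer formula. Corollary 4.2, like its original, concerns only models that encode eigenvectors separately into node features.

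## References

[1] G. Ma, Y. Wang, D. Lim, S. Jegelka, and Y. Wang. A canonicalization perspective on invariant and equivariant learning. *NeurIPS*, 2024. arXiv:2405.18378.

[2] O. Puny, M. Atzmon, H. Ben-Hamu, I. Misra, A. Grover, E. J. Smith, and Y. Lipman. Frame averaging for invariant and equivariant network design. *ICLR*, 2022. arXiv:2110.03336.

[3] D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, and S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023. arXiv:2202.13013.

[4] J. Ma, Y. Wang, and Y. Wang. Laplacian canonization: A minimalist approach to sign and basis invariant spectral embedding. *NeurIPS*, 2023. arXiv:2310.18716.

[5] Z. Shumaylov, P. Zaika, J. Rowbottom, F. Sherry, M. Weber, and C.-B. Schönlieb. Lie algebra canonicalization: Equivariant neural operators under arbitrary Lie groups. arXiv:2410.02698, 2024.

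[6] M. Fels and P. J. Olver. Moving coframes II: Regularization and theoretical foundations. *Acta Applicandae Mathematicae*, 55, 1999.

[7] H. Kamiya, A. Takemura, and S. Kuriki. Star-shaped distributions and their generalizations. arXiv:math/0605600, 2006.

[8] B. Duckworth and K. Slutsky. Separating orbits by entire functions. arXiv:2604.05169, 2026.

[9] S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023. arXiv:2211.06489.

[10] Y. Lin, J. Helwig, S. Gui, and S. Ji. Equivariance via minimal frame averaging for more symmetries and efficiency. *ICML*, 2024. arXiv:2406.07598.

[11] A. Sannai, Y. Takai, and M. Cordonnier. Universal approximations of permutation invariant/equivariant functions by deep neural networks. arXiv:1903.01939, 2019.

[12] B. Zhang, L. Zhao, and H. Maron. On the expressive power of spectral invariant graph neural networks. arXiv:2406.04336, 2024.

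[13] S. Hordan, M. Bechler-Speicher, G. Lifshitz, and N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530, 2025.

[14] S. Hordan, N. Dym, and T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.

# Appendix

## A Advantages of the new proofs

1. **Theorem 3.1.** The proof in [1, Appendix E.1] uses two change-of-variable computations with sets, a check that one construction undoes the other, and, tacitly, the coset decomposition in [2, Theorem 3]. Here both symmetries are visible in (2), and both directions use the same pair. A frame is exhibited as a preimage, so it automatically consists of whole fibers.

2. **Theorem 4.1.** The proof in [1, Appendix E.4] uses four lemmas and the universality theorem for canonical averaging. It decomposes a permutation into cycles, constructs a pairing of opposite entries, and shows that a random restoration of signs is well defined. Our proof needs no lemma and never restores the signs.

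3. **Corollary 4.2.** The example in [1, Appendix E.5] has ten nodes and is checked by computing two $10\times10$ matrices and counting their zeros. Ours is built from two vectors of length three. Orthogonality is visible from its block form, and the invariant $q$ separates the inputs because $1+1\ne1-1$.

## B Verification of MAP

Fix an offset $c\ge0$. For each value $t$ among $|u_1|,\dots,|u_n|$, put

$$
s_t=\sum_{i:\,|u_i|=t}u_i+c\sum_i u_i .
$$

MAP takes the largest $t$ with $s_t\ne0$ and returns $\operatorname{sign}(s_t)\,u$. Each $s_t$ is odd in $u$ and invariant under permutations, which gives (1).

Such a $t$ exists unless $u$ is balanced. Indeed, suppose there are $m$ values of $t$ and every $s_t$ vanishes. Summing gives $(1+mc)\sum_iu_i=0$. Hence the entries of each magnitude sum to zero, so $u$ is balanced.

## C Proofs

### C.1 Proof of Theorem 3.1

*Proof.* Given a frame $\mathcal F$, let $S=\{Y\mid e\in\mathcal F(Y)\}$. Then $\mathcal F=\mathcal F_S$, because

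$$
g\in\mathcal F(X)\iff e\in g^{-1}\mathcal F(X)=\mathcal F(g^{-1}X).
$$

Given instead an orbit canonicalization $\mathcal C$, let $S=\{Y\mid Y\in\mathcal C(Y)\}$. Then $\mathcal C=\mathcal C_S$, because $\mathcal C(Y)=\mathcal C(X)\subseteq GX$ for all $Y\in GX$.

In either case, take the pair $(\mathcal F_S,\mathcal C_S)$. The first is equivariant since $(ag)^{-1}(aX)=g^{-1}X$, and the second depends only on the orbit. The map $g\mapsto g^{-1}X$ takes each value $a^{-1}X\in GX$ exactly $|G_X|$ times, namely on the coset $G_Xa$. Keeping only the values in $S$, we see that

$$
\text{the list }(g^{-1}X)_{g\in\mathcal F_S(X)}\text{ is }\mathcal C_S(X)\text{ with each element repeated }|G_X|\text{ times.}
$$

Thus one set is nonempty exactly when the other is, their sizes differ by the factor $|G_X|$, and in the finite case the two averages agree. ∎

### C.2 Proof of Theorem 4.1

*Proof.* Write $T(u)=(\operatorname{MAP}_{++}(u),\mathbb 1_u)$, and let permutations act on the first component.

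*Sufficiency.* Being balanced is unaffected by negation and permutation, so (1) gives $T(-u)=T(u)$ and $T(Pu)=PT(u)$. Hence $\phi\circ T$ has both symmetries whenever $\phi$ is equivariant.

*Necessity.* Let $h$ have both symmetries. We claim that $T(u)=T(v)$ implies $h(u)=h(v)$. If the common indicator is $1$, then $v=\pm u$ and the claim holds. Otherwise, $u$ and $v$ are balanced and $|u|=|v|$. Fix a row $i$. Replacing $v$ by $-v$ changes neither $T(v)$ nor $h(v)$, so we may assume $v_i=u_i$. In both vectors, half of the entries of each nonzero magnitude are positive, so $v$ is a rearrangement of $u$. Since they agree at $i$, we can write $v=Pu$ with $P$ fixing $i$. Therefore

$$
h(v)_i=(Ph(u))_i=h(u)_i .
$$

As $i$ was arbitrary, the claim follows.

We may thus define $\phi(T(u))=h(u)$, and set $\phi=0$ outside the image of $T$. Permutations preserve this image and its complement, and $\phi(PT(u))=h(Pu)=P\phi(T(u))$. Hence $\phi$ is equivariant. ∎

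### C.3 Proof of Corollary 4.2

*Proof.* Let $a=(1,-1,0)$ and $b=(1,0,-1)$. Define

$$
u=\tfrac12(a,a),\quad v=\tfrac12(b,-b),
\qquad\qquad
u'=\tfrac12(a,-a),\quad v'=\tfrac12(b,b),
$$

padding with zeros if $n>6$. Both pairs are orthonormal. All four vectors are balanced, with $|u|=|u'|$ and $|v|=|v'|$. By Theorem 4.1, every model (3) satisfies $f(u,v)=f(u',v')$.

On the other hand, $\sum_ia_ib_i^2=1$, so

$$
q(u,v)=\frac{|1+1|}8=\frac14,
\qquad
q(u',v')=\frac{|1-1|}8=0 .
$$

Each output coordinate of $f$ therefore differs from $q$ by at least $1/8$ on one of the two pairs. ∎

**Remark.** These pairs are Laplacian eigenvectors of non-isomorphic weighted graphs with loops. Take $n=6$, and let $J$ be the all-ones matrix. Then $A=4J+8uu^\top+4vv^\top$ has positive integer entries and row sums $24$. Its normalized Laplacian $I-A/24$ has eigenvalues $0,\frac23,\frac56,1,1,1$, and $u,v$ are its first two nontrivial eigenvectors. Define $A'$ in the same way from $u',v'$. An isomorphism would carry $(u,v)$ to $(\pm u',\pm v')$, which the values of $q$ rule out.

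## D Related work

### D.1 Frames and cross-sections

The closest earlier proof of Theorem 3.1 is that of [1]. Puny et al. [2] had already decomposed a frame into stabilizer cosets and averaged over the quotient. Shumaylov et al. [5] note that the equivalence comes from the orbit–stabilizer theorem, and they extend it to weighted frames. Lin et al. [10] treat the case of a single canonical form.

Cross-sections are classical. They underlie the moving frames of Fels and Olver [6], and Kamiya et al. [7] obtain them as inverse images of a point under an equivariant map. Sets of the form $\mathcal F_S(X)$ are standard in Borel dynamics; see, for example, [8]. Formula (2) is also a case of energy minimization [5, 9], with energy $0$ on $S$ and $1$ elsewhere. What we add is the use of this description for all set-valued frames and canonicalizations, to prove both directions at once.

### D.2 Sign and basis invariance

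The criterion for canonicalizability and the MAP algorithm come from [4]. It is a standard fact that the $i$-th row of an equivariant function is invariant under permutations fixing $i$; see, for example, [11]. The strategy of refuting universality with balanced vectors of equal absolute values is from [1]. Our contribution to that strategy is the smaller example and the invariant $q$.

Other works obtain limitations for stronger spectral models by longer arguments. Zhang et al. [12] compare these models through Weisfeiler–Leman refinements. Hordan et al. [13] start from $12\times6$ matrices and enlarge them to obtain orthonormal columns. Hordan, Dym and Seppelt [14] use Cai–Fürer–Immerman graphs to defeat every level of the Weisfeiler–Leman hierarchy. They also obtain nonnegative edge weights by giving the constant vector a large eigenvalue, as in the remark above.
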